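# A Short Proof of the Dynamic Balancing Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Balancing (Cutkosky et al., 2021) selects online among $M$ bandit learners with candidate regret bounds $Cd_in^\beta$, where $0<\beta<1$. For i.i.d. contexts, rewards in $[0,1]$ and at least one valid candidate bound, it has simultaneous worst-case and gap-dependent guarantees. We give a short, self-contained proof of both, for the same algorithm and parameters. The proof reads the algorithm's biases as upper bounds on the slopes of tangents to the candidate bounds. It also improves the multiplier of the best valid bound in the gap-dependent guarantee from order $M$ to order $M^{1-\beta}$. All published terms are recovered within a factor of 2, except for a factor $6^{1/(1-\beta)}$ on the gap term. We show by example that this term needs a correction of that form.

## 1. Introduction

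A bandit algorithm is usually designed for a particular model of the environment, and its regret guarantee can fail when the model is wrong. In online model selection, a meta-algorithm is given several such base learners and follows one of them in each round. It should compete with the best learner whose guarantee holds, without knowing which learner that is.

Cutkosky et al. (2021) proposed Dynamic Balancing for this task. Their main result, Theorem 1, has a worst-case part and a gap-dependent part, whose full versions are their Corollary 23 and Theorem 30. The two parts are proved along separate routes: Lemmas 6 and 21 and Theorem 22 for the first, and Lemmas 27–29 for the second.

**Related work.** One line of work runs an adversarial bandit algorithm on top of the base learners (Agarwal et al., 2017; Pacchiano et al., 2020b). A second compares the learners statistically. Regret balancing was introduced by Abbasi-Yadkori et al. (2020), combined with elimination by Pacchiano et al. (2020a), and made data-driven by Dann et al. (2024). The worst-case bounds in the last two papers contain $M$ times the regret bound of the best learner, so they do not imply the theorem considered here.

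Closest to Dynamic Balancing is the UCB combiner of Cutkosky et al. (2020). It adapts the shifted confidence bounds of Lattimore (2015), and it uses a known horizon and an elimination test. We know of no proof of the Dynamic Balancing theorem besides the original one.

**Our contribution.** We replace both routes by one estimate for individual learners (Lemma 6), obtained from the inequality $y^\beta\le1-\beta+\beta y$. Each part of the theorem then follows in a few lines.

We keep two ideas of Cutkosky et al. (2021): examining each learner just before its last play, and comparing it with a well-specified learner at that moment. Lemma 5 reproves their Corollary 20 together with their bound on the ratio of play counts. Offsetting a learner's own candidate bound against its bias also appears in their paper and in Cutkosky et al. (2020). The simplification lies in what is done after this comparison, as described in Section 3.3.

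## 2. Setup and Assumptions

**Base learners.** There are $M\ge2$ base learners. In round $t$ we choose a learner $i_t$ based on the past, and a context $x_t$ is drawn independently from a fixed distribution. The learner acts with a policy $\pi_t\in\Pi$ and receives a reward $r_t\in[0,1]$. Let $\mu(\pi,x)$ be the mean reward of policy $\pi$ in context $x$, and set

$$\mu_t^\star=\max_{\pi\in\Pi}\mu(\pi,x_t),\qquad \mu^\star=\mathbb E[\mu_t^\star],\qquad e_t=\mu_t^\star-\mu(\pi_t,x_t)\in[0,1].$$

Let $n_i(t)$ count the rounds $k\le t$ with $i_k=i$. Let $U_i(t)$ and $\mathrm{Reg}_i(t)$ be the sums of $r_k$ and of $e_k$ over these rounds. The total regret is $\mathrm{Reg}(t)=\sum_i\mathrm{Reg}_i(t)$.

**Candidate regret bounds.** Learner $i$ comes with the bound $R_i(n)=Cd_in^\beta$, where $C>0$, $0<\beta<1$ and $0<d_1\le\dots\le d_M$. We allow real arguments and write $\rho_i(n)=R_i(n)/n$, which is decreasing.

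At horizon $T$, learner $i$ is *well-specified* if $\mathrm{Reg}_i(t)\le R_i(n_i(t))$ for all $t\le T$, and *misspecified* otherwise. We assume that a well-specified learner exists and use $\star\in[M]$ for the index of any such learner.

**Gaps.** Let $P$ be the set of learners other than $\star$ that are played at least twice by round $T$. For $i\in P$, let $s_i+1$ be the last round up to $T$ in which $i$ is played, and put

$$N_i=n_i(s_i),\qquad \Delta_i=\mathrm{Reg}_i(s_i)/N_i .$$

The last play of each learner costs at most 1, so

$$\mathrm{Reg}(T)\le\mathrm{Reg}_\star(T)+(M\wedge T)+\sum_{i\in P}\mathrm{Reg}_i(s_i).\tag{1}$$

**Good event.** Fix $\delta\in(0,1)$ and $c>0$. Let $\ell(t)=\ln\frac{M\ln(t\vee2)}{\delta}$ and $L=\ell(T)$, and define

$$\mathcal E=\Big\{\forall i,t:\ \big|n_i(t)\mu^\star-U_i(t)-\mathrm{Reg}_i(t)\big|\le c\sqrt{n_i(t)\,\ell(n_i(t))}\Big\}.$$

## 3. Dynamic Balancing

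The algorithm takes positive parameters $Z_i$ and $W_i$. Write

$$w_i=d_i/Z_i,\qquad A_i=Cd_iZ_i^{(1-\beta)/\beta}.$$

Its balancing coefficients and biases are

$$v_i=\frac{Z_i^\beta}{d_i^{1+\beta}},\qquad b_i(t)=\max\Big\{2A_it^{\beta-1},\ cW_i\sqrt{\ell(t)/t}\Big\}.$$

> **Algorithm 1: Dynamic Balancing** (Cutkosky et al., 2021)
>
> Play each learner once. Then, for $t=M,M+1,\dots$:
>
> 1. For each $j$, compute $\gamma_j(t)=c\sqrt{\ell(n_j(t))/n_j(t)}$ and $H_j(t)=U_j(t)/n_j(t)-b_j(t)+\gamma_j(t)$.
> 2. Call $j$ *active* if $H_j(t)+\rho_j(n_j(t))\ge\max_kH_k(t)$.
> 3. In round $t+1$, play and update an active learner minimizing $v_jR_j(n_j(t))$.

The initial plays and the $t\vee2$ in $\ell$ only ensure that the formulas are defined. A maximizer of $H_j(t)$ is always active. Since $v_jR_j(n)=C(n/w_j)^\beta$, step 3 minimizes $n_j(t)/w_j$.

### 3.1. Regret Guarantees

**Theorem 1.** *In the setting of Section 2, run Algorithm 1 with $Z_i=i^\beta d_i/d_1$ and $W_i=\sqrt M$, so that*

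$$A_\star=C\,\star^{1-\beta}\,d_\star^{1/\beta}\,d_1^{-(1-\beta)/\beta}.$$

*Let $\Omega=4c\sqrt{MTL}+2Cd_1M^{1-\beta}T^\beta$. On the event $\mathcal E$, which has probability at least $1-\delta$ when $c\ge8$, the following hold for every $T$ and every well-specified $\star$:*

$$\mathrm{Reg}(T)\le\mathrm{Reg}_\star(T)+(M\wedge T)+\Omega+\Big(\frac2\beta+\beta\Big)A_\star T^\beta,\tag{2}$$

$$\mathrm{Reg}(T)\le\mathrm{Reg}_\star(T)+(M\wedge T)+2\Omega+2M^{1-\beta}R_\star(T)+\sum_{i\in P,\ i<\star}\Big(\frac{6A_\star}{\Delta_i^\beta}\Big)^{\frac1{1-\beta}}.\tag{3}$$

*A term with $\Delta_i=0$ is read as $+\infty$.*

The same argument covers arbitrary parameters. This gives Theorem 22 of Cutkosky et al. (2021), with two constants reduced.

**Theorem 2.** *In the setting of Section 2, run Algorithm 1 with any positive $Z_i$ and $W_i$. On $\mathcal E$, for every $T$ and every well-specified $\star$,*

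$$\mathrm{Reg}(T)\le\mathrm{Reg}_\star(T)+M+2c\sqrt{TL}\Big(W_\star+\sum_{i\ne\star}\frac1{W_i}\Big)+\Big(\frac2\beta+\beta\Big)A_\star T^\beta+2(1-\beta)CT^\beta\sum_{i\ne\star}\frac{d_i}{Z_i}.$$

### 3.2. Comparison with the Published Bounds

Take $c\ge8$, let $\star$ be the first well-specified learner, and let $B$ be the number of misspecified learners. In our notation, Corollary 23 of Cutkosky et al. (2021) bounds $\mathrm{Reg}(T)-\mathrm{Reg}_\star(T)$ by

$$M+10c\sqrt{MTL}+\frac{3Cd_1M^{1-\beta}T^\beta}{1-\beta}+\Big(\frac2\beta+\beta\Big)\Big(\frac B\star\Big)^{1-\beta}A_\star T^\beta.$$

Since $\star\le B+1$, bound (2) gives this within a factor of 2 when $B\ge1$. When $B=0$, the sum in (3) is empty, and (3) gives it within a factor of 2.

Their Theorem 30 bounds the same difference by

$$3MR_\star(T)+\frac{Cd_1M^{1-\beta}T^\beta}{1-\beta}+6c\sqrt{MTL}+\sum_{i<\star}G_i,\tag{4}$$

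where

$$G_i=\max\bigg\{\Big(\frac{A_\star}{\Delta_i^\beta}\Big)^{\frac1{1-\beta}},\ \Big(\frac{6Cd_i}{\Delta_i^\beta}\Big)^{\frac1{1-\beta}},\ \frac\star i\Big(\frac{6C}{\Delta_i^\beta}\Big)^{\frac1{1-\beta}},\ \frac{12c^2\ell(s_i)}{\Delta_i}\bigg\}.$$

The corresponding gap-free terms of (3) total at most $9c\sqrt{MTL}+6M^{1-\beta}R_\star(T)$. This is at most twice those of (4), and has $M^{1-\beta}$ in place of $M$.

Our gap term needs only the first entry of $G_i$, but it has $6A_\star$ in place of $A_\star$. Some such correction is necessary. Appendix C.3 shows that (4) is false with its printed constant, and that the first entry must be multiplied by at least $(3/2)^{1/(1-\beta)}$.

### 3.3. Proof Overview

Just before its last play, the regret of learner $i$ is controlled by three quantities: its own candidate bound, a rescaled copy of $R_\star$, and the difference of the two biases. There is also a confidence width. We replace both concave bounds by tangents. The tangents have matching intercepts, and the slope of the first is cancelled by $b_i$. This leaves

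$$\mathrm{Reg}_i(s_i)\le o_i+3A_\star N_is_i^{\beta-1},\qquad\text{where }\sum_io_i\le\Omega.$$

Summing this inequality gives a worst-case bound, and solving it for $N_i$ gives the gap term. Three further changes shorten the original argument:

- The rescaled copy of $R_\star$ is linearized for each learner separately. This removes the Hölder and Young steps over sets of learners, and it makes the separate gap analysis of their Lemma 27 unnecessary.
- Bias terms are charged to the rounds in which the plays occurred. This replaces the reordering of the learners and the induction in their Lemma 6.
- Learners above $\star$ are handled by one convex combination, in place of their Lemma 28 and the two cases of their Lemma 29.

Appendices A and B contain the complete proof of Theorem 1. Appendix C is not needed for it.

## A. Technical Lemmas

### A.1. Probability of the Good Event

The following is the standard peeling argument (see, e.g., Howard et al., 2021). It uses two textbook facts.

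- *Hoeffding's lemma:* a centered variable $X$ with values in an interval of length 2 satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2/2}$.
- *Ville's inequality:* a nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

**Lemma 3.** *If $c\ge8$, then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Given the past and $i_t$, the variable $e_t+r_t\in[0,2]$ has mean $\mu^\star$. Put $S_i(t)=n_i(t)\mu^\star-U_i(t)-\mathrm{Reg}_i(t)$. By Hoeffding's lemma, $\exp(\theta S_i(t)-\theta^2n_i(t)/2)$ is a supermartingale for every real $\theta$.

For $k\ge1$, let $u_k=\ln(4Mk^2/\delta)$ and $\theta_k=\sqrt{u_k/2^{k-1}}$. Apply Ville's inequality at level $e^{u_k}$ for all $i$, all $k$ and $\theta=\pm\theta_k$. The total failure probability is at most $\delta\pi^2/12<\delta$. Outside the failure event, whenever $n=n_i(t)\in[2^{k-1},2^k)$,

$$|S_i(t)|\le u_k/\theta_k+\theta_kn/2\le2\sqrt{nu_k}.$$

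Here $k\le3\ln(n\vee2)$ and $\ell(n)\ge\ln(2\ln2)>0.3$, so $u_k\le\ln36+2\ell(n)\le14\ell(n)$. Finally, $2\sqrt{14}<8$. ∎

### A.2. Two Elementary Inequalities

**Lemma 4.** *For every learner $j$ and all $x\ge0$, $\tau>0$ and $a\in(0,1]$,*

$$R_j(x)\le(1-\beta)Cw_j\tau^\beta+\beta A_j\tau^{\beta-1}x,\tag{5}$$

$$\sum_{i\in P}N_is_i^{a-1}\le\sum_{t=1}^Tt^{a-1}\le\frac{T^a}a.\tag{6}$$

*Proof.* For (5), take $y=xZ_j^{1/\beta}/\tau$ in the tangent inequality $y^\beta\le1-\beta+\beta y$, and multiply by $Cw_j\tau^\beta$.

For (6), each of the $N_i$ plays of $i$ occurs in a round $t\le s_i$, for which $s_i^{a-1}\le t^{a-1}$. Different plays occur in different rounds. The last step is comparison with an integral. ∎

## B. Regret Analysis

We work on $\mathcal E$ and fix $T$ and a well-specified $\star$. From here on the argument is deterministic.

### B.1. Regret Contribution of a Single Learner

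**Lemma 5.** *Let $Z_j,W_j>0$ be arbitrary. For $i\in P$, write $n=N_i$, $s=s_i$ and $\kappa=w_i/w_\star$. Then*

$$\mathrm{Reg}_i(s)\le R_i(n)+\kappa R_\star(n/\kappa)+n\big(b_\star(s)-b_i(s)\big)+2c\sqrt{n\ell(s)}.$$

*Proof.* All quantities are evaluated at time $s\ge M$. Let $H=\max_kH_k$. On $\mathcal E$,

$$H_\star\ge\mu^\star-b_\star-\rho_\star(n_\star),\qquad H_i\le\mu^\star-b_i-\mathrm{Reg}_i/n+2\gamma_i.$$

If $\star$ is inactive, then $H>H_\star+\rho_\star(n_\star)\ge\mu^\star-b_\star$. If $\star$ is active, the choice of $i$ gives $n_\star\ge n/\kappa$, so $H\ge H_\star\ge\mu^\star-b_\star-\rho_\star(n/\kappa)$. In both cases, since $i$ is active,

$$\mu^\star-b_\star-\rho_\star(n/\kappa)\le H\le H_i+\rho_i(n)\le\mu^\star-b_i-\mathrm{Reg}_i/n+2\gamma_i+\rho_i(n).$$

Multiply by $n$, rearrange, and use $\ell(n)\le\ell(s)$. ∎

For the rest of Appendix B we use the parameters of Theorem 1, so that $w_i=d_1i^{-\beta}$. Define the overhead of $i\in P$ by

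$$o_i=2(1-\beta)Cw_iT^\beta+2c\sqrt{N_iL}+c\sqrt{ML}\,N_is_i^{-1/2}.$$

To sum the three terms, use respectively $(1-\beta)\sum_{i\le M}i^{-\beta}\le M^{1-\beta}$, the Cauchy–Schwarz inequality, and (6) with $a=1/2$. This gives

$$\sum_{i\in P}o_i\le\Omega.\tag{7}$$

**Lemma 6.** *For every $i\in P$,*

$$\mathrm{Reg}_i(s_i)\le o_i+A_\star N_i\big(2s_i^{\beta-1}+\beta T^{\beta-1}\big).\tag{8}$$

*If $i>\star$, then also*

$$\mathrm{Reg}_i(s_i)\le o_i+2R_\star(N_i).\tag{9}$$

*Proof.* Keep the notation of Lemma 5, and put $h=(1-\beta)Cw_iT^\beta$ and $p_j=2A_js^{\beta-1}$. Since $b_i(s)\ge p_i$ and $b_\star(s)\le p_\star+c\sqrt{ML/s}$, that lemma gives

$$\mathrm{Reg}_i(s)\le(o_i-2h)+\big[R_i(n)-np_i\big]+np_\star+\kappa R_\star(n/\kappa).\tag{10}$$

Apply (5) with $(j,x,\tau)=(i,n,s)$ and with $(j,x,\tau)=(\star,n/\kappa,T)$. Using $s\le T$ and $\kappa w_\star=w_i$, we obtain

$$R_i(n)-np_i\le h,\qquad \kappa R_\star(n/\kappa)\le h+\beta A_\star T^{\beta-1}n.$$

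Substituting these into (10) proves (8).

Now let $i>\star$. Then $\kappa\le1$, so $\kappa R_\star(n/\kappa)=\kappa^{1-\beta}R_\star(n)\le R_\star(n)$. Put $\lambda=d_\star/d_i\le1$. Since $Z_\star\le Z_i$, we have $p_\star\le\lambda p_i$, and hence

$$R_i(n)-np_i+np_\star\le\lambda R_i(n)+(1-\lambda)\big[R_i(n)-np_i\big]\le R_\star(n)+h.$$

Substituting these two bounds into (10) proves (9). ∎

### B.2. Worst-Case Regret Bound

*Proof of (2).* Sum (8) over $P$, using (7), inequality (6) with $a=\beta$, and $\sum_iN_i\le T$:

$$\sum_{i\in P}\mathrm{Reg}_i(s_i)\le\Omega+\Big(\frac2\beta+\beta\Big)A_\star T^\beta.$$

Insert this into (1). ∎

### B.3. Gap-Dependent Regret Bound

*Proof of (3).* Since $N_i\le s_i\le T$, inequality (8) gives

$$N_i\Delta_i\le o_i+3A_\star N_i^\beta.$$

So either $N_i\Delta_i\le2o_i$ or $N_i\Delta_i\le6A_\star N_i^\beta$. The second alternative means $N_i\le(6A_\star/\Delta_i)^{1/(1-\beta)}$. Therefore

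$$\mathrm{Reg}_i(s_i)=N_i\Delta_i\le2o_i+\big(6A_\star/\Delta_i^\beta\big)^{1/(1-\beta)}.$$

In (1), use this bound for $i<\star$ and use (9) for $i>\star$. The overheads contribute at most $2\Omega$ by (7). By concavity, $\sum_{i\in P}R_\star(N_i)\le MR_\star(T/M)=M^{1-\beta}R_\star(T)$. This proves (3) and, with Lemma 3, completes the proof of Theorem 1. ∎

## C. Further Results

### C.1. Arbitrary Parameters (Proof of Theorem 2)

Fix $i\in P$ and use the notation of Lemma 5. A maximum is at least an average, so

$$b_i(s)\ge A_is^{\beta-1}+\tfrac12cW_i\sqrt{\ell(s)/s}.$$

By the AM–GM inequality,

$$2c\sqrt{n\ell(s)}\le\tfrac12ncW_i\sqrt{\ell(s)/s}+2c\sqrt{TL}/W_i.$$

Insert these into Lemma 5, together with the same two instances of (5) as in Lemma 6. This gives

$$\mathrm{Reg}_i(s)\le2(1-\beta)Cw_iT^\beta+\frac{2c\sqrt{TL}}{W_i}+\beta A_\star T^{\beta-1}n+nb_\star(s).$$

By (6), $\sum_{i\in P}N_ib_\star(s_i)\le2A_\star T^\beta/\beta+2cW_\star\sqrt{TL}$. Summing over $P$ and applying (1) proves the theorem. ∎

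### C.2. A Variant Without Balancing

The algorithm enters the analysis only through Lemma 5. Suppose that steps 2 and 3 are replaced by playing a maximizer of $H_j(t)+\rho_j(n_j(t))$. This is an anytime form of the index of Cutkosky et al. (2020), without their elimination test.

On $\mathcal E$, the chosen learner $i$ then satisfies

$$H_i+\rho_i(n_i)\ge H_\star+\rho_\star(n_\star)\ge\mu^\star-b_\star.$$

Lemma 5 therefore holds even without the term $\kappa R_\star(n/\kappa)$, and Theorems 1 and 2 hold for this variant as well.

### C.3. The Constant in the Gap Term

Fix $\beta$, $c$ and $\delta$. Take $M=2$, $C=d_1=1$ and $d_2=D$, with the parameters of Theorem 1, and let $D\to\infty$. Learner 1 always plays an action with reward 0, and learner 2 always plays an action with reward 1. Then $\mathcal E$ holds surely, learner 2 is well-specified, $A_1=1$ and $A_2=2^{1-\beta}D^{1/\beta}$. Choose

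$$T=\big\lfloor(3A_2/2)^{1/(1-\beta)}\big\rfloor.$$

Then $b_2(t)\ge4/3$ for all $t\le T$, and $D=o(T^{1-\beta})$.

There is an $n_0$, independent of $D$, such that $n_2(t)\ge n_0$ implies $\gamma_2(t)\le1/9$ and $b_1(t)\le1/9$. At any such time $t\le T$, learner 2 can be active only if

$$Dn_2(t)^{\beta-1}\ge b_2(t)-1-\gamma_2(t)-b_1(t)\ge1/9.$$

Hence $n_2(T)\le1+\max\{n_0,(9D)^{1/(1-\beta)}\}=o(T)$, and so $\mathrm{Reg}(T)=(1-o(1))T$.

For large $D$ we thus have $\star=2$ and $\Delta_1=1$. The first entry of $G_1$ equals $\big((2/3)^{1/(1-\beta)}+o(1)\big)T$. Its other entries and the remaining terms of (4) are all $o(T)$. The published bound therefore fails for large $D$ unless its first entry is multiplied by at least $(3/2)^{1/(1-\beta)}$.
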